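# A sharp criterion for the oscillating tragedy in drunk games with heterogeneous perceptions and shared feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a drunk game, past play changes how each player perceives the payoffs. If the two perceptions are a harmony game and a prisoner's dilemma, the mean-field model can swing ever more widely between full cooperation and full defection. This is the oscillating tragedy of the commons. We determine when it occurs in a well-mixed population of imitators whose perceptions differ but respond to the same level of cooperation. For an infinite population with equal sensitivities, we show that large swings obey an explicit one-dimensional map, whatever the distribution of perceptions. The map defines an index $\rho$. The tragedy occurs from sufficiently extreme initial states if $\rho>1$, and from no initial state if $\rho<1$. The index depends on the distribution only through its tails. Under proportional imitation with standardized payoffs, an arbitrarily small heavy-tailed minority prevents the tragedy in every such pair of games. A log-normal spread of sensitivities does the same, under a mild condition on the perceptions. In this setting we also prove that such a minority can raise the fixation time of $N$ agents from $O(\log N)$ to $e^{\Omega(N)}$.

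## I. Introduction

Cooperation often changes the incentives that produced it. Weitz et al. [1] coupled the replicator equation to a resource that cooperators restore and defectors deplete. If depletion favors cooperation and abundance favors defection, the system can approach a heteroclinic cycle on which each strategy in turn comes ever closer to extinction. They called this an oscillating tragedy of the commons. In simulations of finite populations it ends in absorption at the boundary [2].

Antonioni, Martinez-Vaquero, Mathis, Peel and Stella [3] placed the changing state inside the players. In their drunk games, each individual has a personal probability of perceiving one of two games. With identical perceptions, their Drunk Prisoner reduces to the system of Ref. [1]. With two initial perceptions, their simulations showed strategies sorting by perception and the onset of oscillations moving. They regarded the heterogeneous model as analytically intractable, and they proposed studying players whose perceptions also change in different ways.

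For homogeneous populations, the stability of the cycle is known under replicator dynamics [1] and under nonlinear imitation [4]. Mutation can produce limit cycles [5]. Spatial variation in the resource [6] and noisy observation of it [7] can avert a tragedy. In other cyclic games, oscillations are reduced by unequal adaptation rates [8] and by zealots, who never change strategy [9]. A general framework for dynamics with a continuum of persistent types is given in Ref. [10]. To our knowledge, none of this work gives a criterion for the tragedy in terms of a distribution of perceptions.

Here we give such a criterion. We use a continuous-time version of the agent-based model of Ref. [3], in which every perception responds to the population's level of cooperation. There is no mutation, and no agent is a permanent zealot.

The mechanism is as follows. When almost everyone cooperates, the time until defection returns is set by the few defectors who remain. Agents with extreme perceptions can be exponentially overrepresented among them. The outcome therefore depends on a comparison between two exponentially small numbers: the fraction of ordinary defectors who survive, and the fraction of agents who are extreme enough to resist imitation.

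We define the model in Sec. II and state the results in Sec. III. We derive the return map and the criterion in Sec. IV, and treat periodic orbits and finite populations in Sec. V. Sections VI and VII discuss applications and limitations.

## II. The Drunk Prisoner with individual perceptions

### A. Games, imitation and perception

Players cooperate ($C$) or defect ($D$). The games $G_j$, $j=1,2$, have the usual payoffs $R_j,S_j,T_j,P_j$. Cooperation is dominant in $G_1$ and defection in $G_2$:
$$R_1>T_1,\quad S_1>P_1,\qquad T_2>R_2,\quad P_2>S_2 .$$
A player with perception $\alpha$ perceives $G_2$ with probability $\alpha$. Write $R(\alpha)=(1-\alpha)R_1+\alpha R_2$, and likewise for $S,T,P$. If a fraction $x$ cooperates, the expected payoffs are
$$\pi_C=xR(\alpha)+(1-x)S(\alpha),\qquad \pi_D=xT(\alpha)+(1-x)P(\alpha). \tag{1}$$

Among $N$ agents, $i$ adopts the strategy of $j$ at rate $\phi(\pi_j-\pi_i)/N$. As in Ref. [3], each payoff is evaluated with its owner's perception. We assume that $\phi\ge0$ is Lipschitz and nondecreasing, and that
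$$\psi(z):=\phi(z)-\phi(-z)>0\quad\text{for } z>0 .$$
This includes the Fermi rule. The **standard setting** is that of Ref. [3]: $R_j=1$, $P_j=0$ and $\phi(z)=z_+:=\max(z,0)$.

Perceptions lie in $(0,1)$ and follow
$$\dot\alpha_i=\kappa_i\,\alpha_i(1-\alpha_i)\,q(x), \tag{2}$$
where $q$ is Lipschitz and $q(0)<0<q(1)$. The main example is $q(x)=x-\mu$. With $\sigma(z)=1/(1+e^{-z})$, Eq. (2) integrates to
$$\alpha_i=\sigma(\theta_i+\kappa_i y),\qquad \dot y=q(x). \tag{3}$$
We call $\omega=(\theta,\kappa)\in\mathbb R\times(0,\infty)$ the *type* of an agent. Types have a law $\nu$ with $\mathbb E\kappa<\infty$. We speak of **common sensitivity** if $\kappa$ is constant, as in the simulations of Ref. [3].

### B. Population dynamics

Let $p(\omega)$ be the fraction of type $\omega$ that cooperates. Put $u=1-p$, $x=\int p\,d\nu$ and $w=1-x$. An infinite population follows $\dot y=q(x)$ and
$$\dot p=au-bp, \tag{4}$$
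where
$$a(\omega)=\int\phi\big(\pi_C(\omega')-\pi_D(\omega)\big)p(\omega')\,d\nu(\omega'),$$
$$b(\omega)=\int\phi\big(\pi_D(\omega')-\pi_C(\omega)\big)u(\omega')\,d\nu(\omega').$$
Lemma 4 below justifies this limit. The vector field is Lipschitz in $L^1(\nu)\times\mathbb R$ on the invariant set $0\le p\le1$, so solutions are unique and global. Integrating Eq. (4) gives
$$\dot x=\iint\psi\big(\pi_C(\omega')-\pi_D(\omega)\big)\,p(\omega')u(\omega)\,d\nu\,d\nu . \tag{5}$$
For a single type and $\phi(z)=z_+$, this is the replicator equation.

Let $M$ bound $\phi$ over all possible payoff differences, and let $\xi=\log(x/w)$. Then
$$a\le Mx,\qquad b\le Mw,\qquad |\dot\xi|\le M .$$
We always assume $0<x(0)<1$, and we call $|\xi|+|y|$ the *size* of a state. Size changes at a bounded rate.

- An orbit is **tragic** if $(x,\mathbb E\alpha)$ approaches the boundary of the unit square and both $0$ and $1$ are limit points of $x$.
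- An orbit is **bounded** if its size is bounded. Neither strategy then approaches extinction.
- The system is **permanent** if a single constant eventually bounds the size of every orbit.

## III. The effect of heterogeneous perceptions

### A. The criterion

We use the sign $+$ for quantities at $x=1$ and $-$ for quantities at $x=0$. In a homogeneous population, the rare strategy first declines at rate $c_\pm$ and later grows at rate $g_\pm$, while $y$ moves at speed $v_\pm$:
$$c_+=\psi(R_1-T_1),\quad g_+=\psi(T_2-R_2),\quad v_+=q(1),$$
$$c_-=\psi(P_2-S_2),\quad g_-=\psi(S_1-P_1),\quad v_-=-q(0).$$
The homogeneous cycle attracts when $\rho_0:=c_+c_-/(g_+g_-)$ exceeds one [1,4].

For a heterogeneous population, define
$$r_+(\alpha)=\min\{c_+,\phi(R_1-T(\alpha))\},\qquad r_-(\alpha)=\min\{c_-,\phi(P_2-S(\alpha))\},$$
$$\Phi_\pm(A)=\mathbb E\exp\Big(-\frac1{v_\pm}\int_0^A r_\pm\big(\sigma(\theta\mp\kappa s)\big)\,ds\Big),\qquad F_\pm=-\frac{v_\pm}{g_\pm}\log\Phi_\pm . \tag{6}$$
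Since $0\le r_\pm\le c_\pm$, each $F_\pm$ is nondecreasing and Lipschitz with constant $c_\pm/g_\pm$, and $F_\pm(0)=0$. Set
$$H=F_-\circ F_+,\qquad \rho=\liminf_{A\to\infty}\frac{H(A)}A,\qquad \bar\rho=\limsup_{A\to\infty}\frac{H(A)}A . \tag{7}$$
For common sensitivity, we will show that one full swing takes $y=-A$ to approximately $y=-H(A)$.

**Theorem 1.** *Assume common sensitivity. Let the payoffs, $\phi$ and $q$ be as in Sec. II, and let $\theta$ have any law.*

*(a) If $\rho>1$, then for each $x(0)$, every orbit with $y(0)$ sufficiently negative is tragic.*

*(b) If $\rho<1$, every orbit is bounded. In particular, none is tragic.*

*(c) If $\bar\rho<1$, the system is permanent.*

*(d) If $\rho<1<\bar\rho$, there are periodic orbits of arbitrarily large size.*

The Lipschitz bounds give $\bar\rho\le\rho_0$. So if $\rho_0<1$, no distribution of $\theta$ can create a tragedy.

### B. The role of the tails

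Put $\delta_+=\phi(R_1-T_2)$ and $\delta_-=\phi(P_2-S_1)$. Both vanish in the standard setting.

**Corollary 1.** *Assume common sensitivity, and suppose that the limits $\lambda_\pm=-\lim_{s\to\infty}s^{-1}\log\nu(\pm\theta>s)$ exist in $[0,\infty]$. Then*
$$\rho=\bar\rho=\frac{\min\{c_+,\ \delta_++\kappa v_+\lambda_+\}\;\min\{c_-,\ \delta_-+\kappa v_-\lambda_-\}}{g_+\,g_-}. \tag{8}$$

*Proof.* Drop the subscript $+$. The function $r(\sigma(z))$ converges exponentially fast to $c$ as $z\to-\infty$, and to $\min(c,\delta)$ as $z\to\infty$. The integral in Eq. (6) is therefore
$$cA-(c-\delta)_+\min(\theta_+/\kappa,A)$$
up to an error bounded uniformly in $\theta$ and $A$. With $\beta=(c-\delta)_+/v$,
$$\mathbb E\,e^{\beta\min(\theta_+/\kappa,A)}=1+\int_0^A\beta e^{\beta s}\nu(\theta>\kappa s)\,ds=e^{(\beta-\kappa\lambda)_+A+o(A)} .$$
Hence $F_+(A)/A\to\min\{c,\delta+\kappa v\lambda\}/g$. The same computation applies to $F_-$. ∎

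Consider the family studied in Ref. [3]: $S_1=T_1=s\in(0,1)$, $S_2=-1$, $T_2=2$ and $q=x-\frac12$. Here $\rho_0=(1-s)/s$. Equation (8) gives three different thresholds.

1. If $\theta$ is bounded or Gaussian, then $\rho=\rho_0$ and the threshold is $s=\frac12$. Thus, in the infinite population, any stabilization produced by two-valued perceptions in $(0,1)$ leaves the tragedy available from extreme initial states.
2. If $\sigma(\theta)$ is uniform on $(0,1)$, then $\lambda_\pm=1$. For $\kappa\le1$, the threshold moves to $s=\kappa^2/4$. The same holds if only a positive fraction of the population is uniform and the remaining agents are identical.
3. If any positive fraction has Cauchy-distributed $\theta$, the system is permanent for every $s$. This conclusion holds for every pair of games in the standard setting.

For a topologically typical distribution, the limits $\lambda_\pm$ need not exist, and the last part of Theorem 1 applies.

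**Corollary 2.** *In the standard setting with common sensitivity, let $\rho_0>1$. For a dense $G_\delta$ set of laws of $\theta$, in the weak topology, every orbit is bounded and there are infinitely many periodic orbits.*

*Proof.* The functions $F_\pm$ are uniformly Lipschitz, and their values at a fixed $A$ depend continuously on $\nu$. Hence so does $H(A)$. For each $n$, the conditions

- $H(A)<A/n$ for some $A>n$,
- $H(A)>(\rho_0-1/n)A$ for some $A>n$,

therefore define open sets. By Eq. (8), the first contains every mixture with a Cauchy component, and the second contains every compactly supported law. Both are dense. By Baire's theorem, $\rho=0$ and $\bar\rho=\rho_0$ on a dense $G_\delta$ set. Now apply Theorem 1(b,d). ∎

### C. Individual sensitivities

Extreme values of $\theta$ are unnecessary if some agents change their perception slowly.

**Theorem 2.** *In the standard setting, suppose that for some $h>0$,*
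$$\nu\{T(\sigma(\theta-\kappa A))\ge1+h\}=e^{-o(A)}\qquad(A\to\infty). \tag{9}$$
*Then the system is permanent.*

For example, let $\theta$ and $\kappa$ be independent, and let $T(\sigma(\theta))>1$ with positive probability. If $\kappa$ is log-normal, gamma, or uniform on $(0,\kappa_{\max})$, the left side of Eq. (9) is at least $e^{-O(\log^2A)}$ for small $h$. Any positive log-normal variance is enough.

### D. Finite populations

Fix an initial state $(p,y)$. Draw $N$ types independently from $\nu$, and let agent $i$ initially cooperate with probability $p(\omega_i)$, independently of the others. Let $\tau_N$ be the first time at which one strategy is lost.

**Theorem 3.** *(a) Under the hypotheses of Theorem 1(c) or Theorem 2, there is $\gamma>0$ such that $\Pr(\tau_N\le e^{\gamma N})\le e^{-\gamma N}$ for large $N$.*

*(b) In the standard setting with common sensitivity, let $\rho>1$ and let $y(0)$ be sufficiently negative, given $x(0)$. Then there is $K$ such that $\Pr(\tau_N\le K\log N)\to1$.*

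## IV. Dynamics near the boundary

### A. Local estimates

Exchanging $C\leftrightarrow D$ and $G_1\leftrightarrow G_2$, and reversing the signs of $y$ and $\theta$, exchanges $+$ and $-$. We therefore work near $x=1$, drop the subscript $+$, and use mirror statements freely.

The function $r$ is Lipschitz, with $r(0)=c\le M$. It is also nonincreasing. This is immediate if $T_2\ge T_1$, and otherwise $r\equiv c$.

Fix a small $\varepsilon>0$. Constants in $O(\cdot)$ depend only on the payoffs, $\phi$ and $q$. Those in $O_\varepsilon(\cdot)$ may also depend on $\varepsilon$ and $\nu$. By dominated convergence, we can choose $m\in(0,\varepsilon^2]$ with
$$J:=\int_0^\infty e^{-\varepsilon t}\min\{1,me^{Mt}\}\,dt\le\frac{\varepsilon}{4M^2}. \tag{10}$$
Choose a compact set $\Gamma$ of *typical* types with $\nu(\Gamma^c)<m$. Choose $Y$ so that on $\Gamma$ we have $\alpha\le\varepsilon^2$ when $y\le-Y$, and $\alpha\ge1-\varepsilon^2$ when $y\ge Y$. For a set $E$ of types, write $w_E=\int_Eu\,d\nu$, and put $Z=w_{\Gamma^c}$.

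**Lemma 1.** *(i) If $y\le-Y$ and $\varepsilon/2\le x\le1-\varepsilon/2$, then $\dot x$ is at least a positive constant depending on $\varepsilon$.*

*(ii) Let $w\le2\varepsilon$ and $E\supset\Gamma$. If $\alpha\le\varepsilon^2$ on $E$, then $\dot w_E\ge-(c+O(\varepsilon))w_E$. If $\alpha\ge1-\varepsilon^2$ on $E$, then $\dot w_E\ge(g-O(\varepsilon))w_E$.*

*(iii) Let $w\le2\varepsilon$. If $y\le-Y$, then $\dot w\le-(c-O(\varepsilon))w+2MZ$. If $y\ge Y$, then $\dot w\le(g+O(\varepsilon))w+MZ$.*

*Proof.* Put $h_0=\frac12\min(R_1-T_1,S_1-P_1)$. In (i), every typical cooperator earns at least $h_0$ more than every typical defector. Equation (5) gives
$$\dot x\ge\psi(h_0)(x-\varepsilon^2)(w-\varepsilon^2)-2M\varepsilon^2,$$
and the first term is at least a constant times $\varepsilon$.

In (ii), let $j=1$ or $2$ according to the case. On $E$ we have
$$a=\phi(R_j-T_j)+O(\varepsilon),\qquad b\ge\big(\phi(T_j-R_j)-O(\varepsilon)\big)w_E .$$
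Now use $\dot w_E=\int_E(bp-au)\,d\nu$ and $\int_Ep\,d\nu=1-O(\varepsilon)$.

In (iii), the integral over $\omega'$ in Eq. (5) equals $\psi(R_j-T_j)+O(\varepsilon)$ for typical $\omega$. For every other $\omega$ it has modulus at most $M$. ∎

Call the set of states with $\varepsilon\le x\le1-\varepsilon$ the *strip*.

**Lemma 2.** *An orbit of initial size at most $\Lambda$ meets the strip within a time bounded in terms of $\Lambda$, uniformly in the profile $p$.*

*Proof.* Suppose $w(0)<\varepsilon$. Choose a compact $E\supset\Gamma$ with $\nu(E^c)\le e^{-\Lambda}/4$. Since $w(0)\ge e^{-\Lambda}/2$, we have $w_E(0)\ge e^{-\Lambda}/4$. While $w<\varepsilon$ we have $\dot y\ge v/2$, so after a bounded time $\alpha\ge1-\varepsilon^2$ on $E$. Until then $\dot w_E\ge-Mw_E$. Afterwards $w_E$ grows exponentially by Lemma 1(ii), so $w$ reaches $\varepsilon$ in bounded time. ∎

### B. One passage

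Let $A_0\ge Y$ be large, depending on $\varepsilon$ and $\nu$. An *upward passage of amplitude $A$* starts at a state in the strip with $y=-A\le-A_0$. By Lemma 1(i), $x$ rises to $1-\varepsilon$ in time $O_\varepsilon(1)$, and it stays above that level while $y\le-Y$. The passage ends when $x$ next returns to $1-\varepsilon$. Let $B>-Y$ be the value of $y$ at that moment. *Downward passages* are the mirror images.

We take $A_0$ so large that all $O_\varepsilon(1)$ terms below are at most $\varepsilon A$. We write $f\lesssim f'$ for $f\le e^{O(\varepsilon A)}f'$.

Extreme types can preserve a strategy only if they hold it when the passage starts. To keep track of this, we distinguish two cases.

- **Case I** (Theorem 1). Let $\theta_*$ be a median of $\theta$, and put $\Theta_\pm=\{\pm(\theta-\theta_*)\ge0\}$.
- **Case II** (Theorem 2). Let $\Theta_\pm$ be the set of all types, and take $\varepsilon$ small relative to $h$.

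Define the *deficits*
$$d_+=-\log\operatorname*{ess\,inf}_{\Theta_+}u,\qquad d_-=-\log\operatorname*{ess\,inf}_{\Theta_-}p .$$
They may be infinite.

**Lemma 3.** *There is $L\ge1$, independent of $\varepsilon$, such that every upward passage of amplitude $A$ and initial deficit $d_+=d$ has the following properties.*

*(a) It lasts at most $LA$, and $B\le LA$.*

*(b) If it starts at $x=\varepsilon$, it ends with $d_-\le L\varepsilon A$.*

*(c) In Case I, $\;F(A)-L\varepsilon A\le B\le F(A)+L(\varepsilon A+d)$.*

*(d) In Case II, $\;B\le L(\varepsilon A+d)$.*

*The mirror images of (a)–(c) hold for downward passages.*

*Proof.* Start the clock when $x$ reaches $1-\varepsilon$. This changes $y$ by $O_\varepsilon(1)$ and increases the deficit by at most $O_\varepsilon(1)$. Let $\tau$ be the end of the passage.

On $[0,\tau]$ we have $\dot y=v+O(\varepsilon)$. So there is a constant $k>0$, independent of $\varepsilon$, with
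$$|y(t)+A-vt|\le k\varepsilon A\qquad\text{for } t\le\min(\tau,2A/v).$$
Put $t_1=(1-2k\varepsilon)A/v$ and $t_2=(1+2k\varepsilon)A/v$. Then $y\le-Y$ on $[0,t_1]$, so $\tau>t_1$. On the possibly empty interval $[t_2,\tau]$ we have $y\ge k\varepsilon A\ge Y$.

*Proof of (a).* Suppose that $E\supset\Gamma$ satisfies $\alpha\ge1-\varepsilon^2$ on $E$ whenever $y\ge k\varepsilon A$, and that $w_E(t_1)\gtrsim e^{-\ell}$ with $\ell\ge0$. Use $\dot w_E\ge-Mw_E$ on $[t_1,t_2]$ and Lemma 1(ii) on $[t_2,\tau]$. Since $w_E\le1$,
$$\tau\le\frac Av+(1+O(\varepsilon))\frac{\ell}{g}+O(\varepsilon A). \tag{11}$$
Lemma 1(ii) also gives
$$w_\Gamma(t)\ge\tfrac\varepsilon2\,e^{-(c+O(\varepsilon))t}\qquad(t\le t_1). \tag{12}$$
Thus Eq. (11) applies with $E=\Gamma$ and $\ell=cA/v$. This proves (a), and it shows that
$$B=v\tau-A+O(\varepsilon A). \tag{13}$$

*Proof of (b).* Consider the first unit of time after the start at $x=\varepsilon$. During it, $\varepsilon\le x\le e^M\varepsilon$. Typical cooperators have mass at least $\varepsilon/2$ and earn $S_1+O(\varepsilon)$.

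Defectors with types in $\Theta_-$ earn $P_1+O(\varepsilon)$. In Case I this is because their $\alpha\le\varepsilon^2$, and in Case II it is because $P_1=P_2$. Hence $a\ge\varepsilon\phi(h_0)/2>0$ on $\Theta_-$, and after this unit of time $d_-=O_\varepsilon(1)$.

Afterwards $\dot p\ge-Mwp$. By (a), the integral of $w$ over the whole passage is $O(\varepsilon A)$. This proves (b).

*Notation for (c).* Define
$$r_t(\theta)=r\big(\sigma(\theta+\kappa(-A+vt+k\varepsilon A))\big),$$
$$Q(s,t)=\exp\Big(-\int_s^t r_{t'}\,dt'\Big),\qquad \Psi(t)=\mathbb E\,Q(0,t).$$
Each $Q(s,t)$ is nondecreasing in $\theta$. A change of variables shows that $\Psi(t_1)$ equals $\Phi(A)=e^{-gF(A)/v}$ up to a factor $e^{O(\varepsilon A)}$.

For $t\le t_1$, the actual value $r(\alpha(t))$ lies between $r_t$ and $r_{t-2k\varepsilon A/v}$. Since $r$ is bounded, the integrals of $r(\alpha(t))$ and $r_t$ over $[0,t_1]$ differ by $O(\varepsilon A)$, uniformly in the type.

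*Upper bound in (c).* If $\delta\ge c$, then $r\equiv c$, and the estimate used for (a) suffices. Let $\delta<c$, fix a type in $\Theta_+$, and follow it on $[0,t_1]$. It passes through at most three stages.

While its $\alpha\le\varepsilon^2$, we have
$$\dot u=b-(a+b)u\ge\big(\phi(T_1-R_1)-O(\varepsilon)\big)_+\,w_\Gamma-\big(\phi(R_1-T_1)+O(\varepsilon)\big)u .$$
Recall that $c=\phi(R_1-T_1)-\phi(T_1-R_1)$. By Eq. (12), the function $\min\{u(0),\varepsilon/2\}\,e^{-(c+O(\varepsilon))t}$ is a subsolution, provided its $O(\varepsilon)$ term is large enough.

The type then spends time $O_\varepsilon(1)$ with $\varepsilon^2<\alpha<1-\varepsilon^2$, during which $\dot u\ge-Mu$. After that, $\dot u\ge-(\delta+O(\varepsilon))u$.

In the first and last stages, the resulting lower bound decays at a rate of at most $r(\alpha)+O(\varepsilon)$. Therefore
$$u(t_1)\gtrsim e^{-d}Q(0,t_1)\qquad\text{on }\Theta_+ .$$
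Since $Q$ is nondecreasing in $\theta$ and $\nu(\Theta_+)\ge\frac12$, integration gives $w_{\Theta_+}(t_1)\gtrsim e^{-d}\Phi(A)$. Apply Eqs. (11) and (13) with $E=\Gamma\cup\Theta_+$ and $\ell=d+gF(A)/v$. As $F(A)=O(A)$, this gives the upper bound.

*Lower bound in (c).* We must show that repeated recruitment into extreme types cannot preserve substantially more defectors than survival alone.

For $t\le t_1$, every type has $a=\phi(R_1-T(\alpha))+O(\varepsilon)$. Together with $b\le Mw$ and Lemma 1(iii), this gives a constant $k'$ such that
$$\dot u\le-(r_t-k'\varepsilon)u+Mw,\qquad \dot w\le-(c-k'\varepsilon)w+2MZ . \tag{14}$$
Put $\tilde w=e^{-k'\varepsilon t}w$ and $\tilde Z=e^{-k'\varepsilon t}Z$. Variation of constants yields
$$\tilde w(t)\le e^{-ct}+2M\int_0^te^{-c(t-s)}\tilde Z(s)\,ds,$$
$$\tilde Z(t)\le\Psi(t)+M\int_0^t\tilde w(s)\,\mathbb E\big[\mathbf 1_{\Gamma^c}Q(s,t)\big]\,ds .$$

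Since $r\le c$, we have $e^{-c(t-s)}\Psi(s)\le\Psi(t)$. Moreover, two nondecreasing functions of one random variable are nonnegatively correlated. Applied to $Q(0,s)$ and $Q(s,t)$, this gives $\Psi(s)\,\mathbb EQ(s,t)\le\Psi(t)$. These two facts, with $Q\le1$ and $\nu(\Gamma^c)\le m$, imply
$$\Psi(s)\,\mathbb E\big[\mathbf 1_{\Gamma^c}Q(s,t)\big]\le\Psi(t)\min\{1,me^{M(t-s)}\}.$$

Let $W^*$ and $Z^*$ be the maxima on $[0,t_1]$ of $\tilde w/(e^{\varepsilon t}\Psi)$ and $\tilde Z/(e^{\varepsilon t}\Psi)$. The two integral inequalities give
$$W^*\le1+\frac{2M}{\varepsilon}Z^*,\qquad Z^*\le1+MJW^* .$$
By Eq. (10), $W^*\le2+4M/\varepsilon$. Hence
$$w(t_1)\lesssim\Phi(A). \tag{15}$$

On $[t_1,t_2]$ we use $\dot w\le Mw$. On $[t_2,\tau]$, Lemma 1(iii) and $\dot Z\le M\varepsilon^2w$ show that $w+Z/\varepsilon$ grows at a rate of at most $g+O(\varepsilon)$. Consequently
$$\varepsilon=w(\tau)\lesssim\Phi(A)\,e^{(g+O(\varepsilon))(\tau-t_1)} .$$
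Taking logarithms and using Eq. (13) gives $B\ge F(A)-O(\varepsilon A)$.

*Proof of (d).* By Eq. (9), the types with $T(\sigma(\theta-2\kappa A))\ge1+h$ have mass at least $e^{-\varepsilon A}$. Throughout $[0,\tau]$, defectors of these types earn at least $h/2$ more than every cooperator. They never switch, so their mass stays $\gtrsim e^{-d}$.

It follows that $b\gtrsim e^{-d}$ for every type. Since $a\le M$ and $\int_\Gamma p\,d\nu\ge\frac12$, we obtain $w_\Gamma(t_1)\gtrsim e^{-d}$. Apply Eqs. (11) and (13) with $E=\Gamma$ and $\ell=d$. ∎

### C. The return map

If an upward passage ends with $B\ge A_0$, a downward passage starts at once, and conversely. Call a sequence of passages, continued for as long as possible, a *run*. A finite run ends in the box
$$\mathcal B=\{\varepsilon\le x\le1-\varepsilon,\ |y|\le A_0\}.$$
Let $A_1,A_2,\dots$ be the amplitudes of the upward passages of a run.

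**Proposition 1.** *Given $\eta>0$, take $\varepsilon$ sufficiently small. In Case I,*
$$A_{n+1}\ge H(A_n)-\eta A_n\qquad(n\ge1), \tag{16}$$
$$A_{n+1}\le H(A_n)+\eta(A_n+A_{n-1})\qquad(n\ge2). \tag{17}$$
*In Case II, Eq. (17) holds with $H$ replaced by $0$.*

*Proof.* For Eq. (16), apply the lower bound of Lemma 3(c) twice, using $B\le LA$ and the Lipschitz bound on $F_-$.

For $n\ge2$, the $n$th upward passage and the two adjacent downward passages all start at the entry edge of the strip. By Lemma 3(a,b), the $n$th upward passage has initial deficit at most $L^2\varepsilon A_{n-1}$. The following downward passage has initial deficit at most $L\varepsilon A_n$. Applying the upper bound of Lemma 3(c) twice gives Eq. (17).

In Case II, use Lemma 3(d) for the upward passage and Lemma 3(a) for the downward one. ∎

### D. Tragedy, boundedness and permanence

*Proof of Theorem 1(a).* Choose $\eta>0$ with $H(A)\ge(1+2\eta)A$ for large $A$. Both $F_\pm$ are nondecreasing and Lipschitz, so there is $\gamma_0>0$ with
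$$F_\pm(A)\ge\gamma_0A\qquad\text{for large }A. \tag{18}$$
Take $\varepsilon$ small enough for Proposition 1, with $L\varepsilon\le\gamma_0/2$ and with $x(0)$ in the strip. If $-y(0)$ is large, Lemma 3(c) and Eq. (18) show that the next two passages exist, and Eq. (16) gives $A_2\ge(1+\eta)A_1$. By induction, the run is infinite and its amplitudes grow geometrically.

The same argument applies, from a sufficiently late passage onward, with any smaller $\varepsilon$. Thus $x$ has both $0$ and $1$ as limit points. Moreover, $|y|\to\infty$ along the times at which $x$ lies in any fixed compact subset of $(0,1)$. The orbit is tragic. ∎

*Proof of Theorem 1(b).* Choose $\eta>0$ with $\rho<1-2\eta$. By Lemma 2 the orbit reaches the strip, where it either lies in $\mathcal B$ or starts a run. Whenever this procedure leads to $\mathcal B$, wait one unit of time and apply Lemma 2 again.

The orbit is therefore bounded between runs, and all its runs start with bounded amplitude. By Lemma 3(a), the amplitudes $A_1$ and $A_2$ of all these runs have a common bound. Choose $A^*$ above that bound with $H(A^*)\le(1-2\eta)A^*$. Since $H$ is nondecreasing, Eq. (17) gives $A_n\le A^*$ by induction.

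All passages thus have bounded initial size and bounded duration. The orbit is bounded. ∎

*Proof of Theorem 1(c) and Theorem 2.* In Case I, choose $\eta>0$ with $\bar\rho<1-3\eta$, and enlarge $A_0$ so that $H(A)\le(1-3\eta)A$ for $A\ge A_0$. In Case II, take $\eta=\frac13$. In both cases Eq. (17) gives
$$A_{n+1}\le(1-\eta)\max(A_n,A_{n-1}).$$
Every run is therefore finite, and it lasts at most a constant times its first amplitude. With Lemma 2, this proves the following uniform return property.

> **(U)** For each $\Lambda$ there is $t_*(\Lambda)$ such that every orbit of initial size at most $\Lambda$ lies in $\mathcal B$ at some time in $[1,t_*(\Lambda)]$.

After its first visit, every orbit returns to $\mathcal B$ at uniformly bounded intervals. Since size changes at a bounded rate, the system is permanent. ∎

## V. Periodic orbits and finite populations

### A. Comparison over finite times

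We use a version of the standard fluid-limit argument [11,12].

**Lemma 4.** *Fix $t_*,\Lambda,\eta>0$ and a finite partition of the types. There are a finite refinement and constants $\eta',\gamma'>0$ with the following property.*

*Take a solution of Eq. (4) with $|y(0)|\le\Lambda$. Compare it with another solution, or with an $N$-agent population whose cell frequencies are within $\eta'$ of those of $\nu$. Suppose that $y$ and the cooperator masses in all cells initially agree to within $\eta'$. Then the sum of their absolute differences stays below $\eta$ until time $t_*$. For $N$ agents, this holds except with probability $e^{-\gamma'N}$ when $N$ is large.*

*Proof.* Let $\eta''>0$. Refine the partition so that, outside cells of total mass at most $\eta''$, the perception varies by at most $\eta''$ within each cell, for every $y$ reachable by time $t_*$.

Replace each type by a representative of its cell, chosen with $\kappa$ at most one above the infimum on that cell. This gives a finite system of differential equations for $y$ and the cell masses. Its $\ell^1$ Lipschitz constant depends only on the payoffs, $\phi$, $q$ and $\mathbb E\kappa$.

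If $\eta'$ is small enough, both systems satisfy these equations with drift error $O(\eta'')$. The $N$-agent system has an additional martingale term, with jumps of size $1/N$ at total rate at most $MN$. By the exponential martingale inequality, this term exceeds $\eta''$ before $t_*$ with exponentially small probability. Apply Gronwall's inequality and take $\eta''$ small. ∎

Any measurable set of types can be included in the initial partition. Lemma 4 therefore shows that the flow is continuous when $p$ is given the weak-* topology of $L^\infty(\nu)$.

### B. Periodic orbits

*Proof of Theorem 1(d).* Choose $\eta\in(0,\frac14]$ with $\rho<1-2\eta$ and $(1-2\eta)\bar\rho>1$, and take $\varepsilon$ small. Take an arbitrarily large $A'$ with $(1-2\eta)H(A')\ge A'$. Let $A''$ be the first point above $A'$ at which $H(A'')=(1-2\eta)A''$. Then $H(A)\ge A/2$ on $[A',A'']$.

Let $\mathcal K$ be the set of states with
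$$x=\varepsilon,\qquad A'\le-y\le A'',\qquad u\ge e^{-L^2\varepsilon A''}\ \text{ a.e. on }\Theta_+ .$$
This set is nonempty, convex and weak-* compact.

Start in $\mathcal K$ with $y=-A$. Since $F_+(A)\ge(g_-/c_-)H(A)$, Lemma 3(c) shows that the upward passage is followed by a downward one. By the proof of Proposition 1, the final value of $-y$ is at least
$$H(A)-\eta A\ge(1-2\eta)H(A)\ge A',$$
and at most $H(A'')+2\eta A''=A''$. By Lemma 3(a,b), the final deficit $d_+$ is at most $L^2\varepsilon A''$. So the two passages map $\mathcal K$ into itself.

The return time is the second positive time at which $x=\varepsilon$. These crossings are transversal by Lemma 1(i) and its mirror image, so the return map is weak-* continuous. The Schauder–Tychonoff theorem gives a fixed point. It lies on a periodic orbit that reaches size at least $A'$. ∎

### C. Fixation times

*Proof of Theorem 3(a).* We follow the usual argument for long exit times [12]. Let $\Lambda$ exceed, by at least one, the size of the initial state and of every state in $\mathcal B$. Apply Lemma 4 with $\Lambda+1$, the time $t_*(\Lambda+1)$ from (U), and a small $\eta$. Except with exponentially small probability, the sampled cell frequencies are within $\eta'$ of those of $\nu$, and the initial size is at most $\Lambda$.

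Take any agent configuration of size at most $\Lambda$. Compare it with the continuum state that has the same $y$ and, throughout each cell, the same fraction of cooperators. For small $\eta'$, that state has size at most $\Lambda+1$. By (U), its orbit visits $\mathcal B$ at some time in $[1,t_*]$. Until then, its $x$ stays uniformly away from $0$ and $1$.

By Lemma 4, except with probability $e^{-\gamma'N}$, the agents retain both strategies until that time and then again have size at most $\Lambda$. The Markov property and a union bound over $\lceil e^{\gamma'N/2}\rceil$ repetitions complete the proof. ∎

*Proof of Theorem 3(b).* Here constants may also depend on $\gamma_0$ from Eq. (18), and those in $O(\log N)$ may depend on $\varepsilon$ and $\nu$. Fix a small $\varepsilon$ and then a large constant $A_*$.

*Preliminary events.* Every type with $T(\sigma(\theta-\kappa A))\ge1$ contributes $1$ to the expectation defining $\Phi_+(A)$. By Eq. (18), the upper tail of $\theta$ is therefore exponentially small, and by symmetry so is the lower tail. With probability tending to one, the following all hold.

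- $\max_i|\theta_i|=O(\log N)$.
- The empirical law gives $\Gamma^c$ mass at most $m$.
- The martingale part of $x$ stays below $N^{-1/3}$ in modulus until time $\log^2N$, by Doob's inequality.
- The agents reach the strip with $y\le-A_*$ in bounded time, by Theorem 1(a) and Lemma 4.

Let $\Phi^N_\pm$ be given by Eq. (6) for the empirical law. Its expectation is $\Phi_\pm$, and its logarithm is uniformly Lipschitz in $A$. Markov's inequality at integer values of $A$ therefore gives $\Phi_\pm^N(A)\lesssim\Phi_\pm(A)$ for all $A\ge\min(1,\gamma_0/2)A_*$. The exceptional probability tends to zero as $A_*\to\infty$, uniformly in $N$.

*Growth of the amplitude.* Lemma 1 holds for the drifts of the agent system. By part (i) and the martingale bound, a passage crosses the strip in time $O_\varepsilon(1)$ and then keeps $w\le2\varepsilon$ until $t_1$. We now end the passage at the first time $t\ge t_1$ with $w\ge\varepsilon$.

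Condition on the configuration at the end of the crossing, and kill the process if $w$ exceeds $2\varepsilon$. The inequalities (14) hold for the drifts, after enlarging $k$ and $k'$. They are linear with deterministic coefficients, so they also hold for expectations. The proof of Eq. (15) gives $\mathbb E\,w(t_1)\lesssim\Phi^N(A)\lesssim\Phi(A)$.

In the standard setting, the drift of $w$ is at most $(g+O(\varepsilon))w$ whenever $w\le2\varepsilon$. The maximal inequality for nonnegative supermartingales shows that, except with probability $e^{-\varepsilon A}$,
$$w(t)\lesssim\Phi(A)\,e^{(g+O(\varepsilon))(t-t_1)} \tag{19}$$
from $t_1$ until the passage ends.

By Eq. (18), either fixation occurs or $B\ge(1-O(\varepsilon))F(A)$. The upward amplitudes therefore grow geometrically until fixation. If $A$ exceeds a suitable multiple of $\log N$, Eq. (19) gives $w(t_1)<1/N$, which means that fixation has occurred.

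*Total duration.* Once $y$ exceeds a suitable multiple of $\log N$, every agent has $\alpha\ge1-\varepsilon^2$. No defector then switches. Until the passage ends, the number $n$ of defectors increases at a rate of at least $gn/2$.

A sum of independent exponential variables with rates $gn/2$, $1\le n\le N$, has the law of the maximum of $N$ independent exponentials of rate $g/2$. Unless fixation has occurred, the passage thus ends within a further time $(4/g)\log N$, except with probability $1/N$.

It follows that every amplitude is $O(\log N)$. A completed passage lasts $O(A+B)$, and the passage in which fixation occurs lasts $O(\log N)$ up to that moment. By geometric growth, there are $O(\log\log N)$ passages, and their total duration is at most $K\log N$ with $K$ independent of $A_*$. The sum of all exceptional probabilities tends to zero when first $N\to\infty$ and then $A_*\to\infty$. ∎

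## VI. Potential applications

The results also describe a shared environment that individuals assess differently. In the model of Ref. [1], let $y$ be the log-odds of the resource level. Then $\theta$ is an individual's bias in judging the resource, and $\kappa$ measures how strongly that judgment responds to change. Theorem 1 allows all payoff matrices of that model with the dominance structure of Sec. II. If $q(x)=x-\mu$, every bounded orbit has long-run average cooperation exactly $\mu$, because $\int_0^t(x-\mu)\,ds=y(t)-y(0)$.

Equation (8) also limits what can be inferred from estimates of typical perceptions. In the standard setting with $\rho_0>1$, two populations can be arbitrarily close in total variation, although one has tragic orbits and the other is permanent. By Theorem 3, finite samples from them can have logarithmic and exponential fixation times, respectively.

The imitation rule matters as well. For the Fermi rule under sufficiently weak selection, $\delta_\pm\ge c_\pm$. Then $r_\pm\equiv c_\pm$, and $\rho=\rho_0$ for every law of $\theta$. Extreme perceptions change the index only if their holders are sufficiently unlikely to copy the majority.

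## VII. Discussion

A Drunk Prisoner population with a continuum of perceptions has infinitely many degrees of freedom. With common sensitivity, its large swings are nevertheless governed by the single function $H$. The correction to mean-field theory comes from the sorting of strategies by perception, which was seen in the simulations of Ref. [3]. Near the boundary, this sorting can concentrate the surviving minority in a part of the population too small to affect the mean perception.

Several questions remain open. We have not decided the critical case $\rho=1$. Permanence does not imply convergence to an equilibrium, and a very small protective minority may still allow large oscillations. For unequal sensitivities, Theorem 2 gives only a sufficient condition.

Finally, our perceptions respond to the population's level of cooperation, as in the agent-based model of Ref. [3]. In the pub narrative of that paper, they also respond to the player's own action. Initially identical agents would then generate a distribution of perceptions through their own histories. Our results suggest that the tails of this distribution are the quantity to determine.

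## References

[1] J. S. Weitz, C. Eksin, K. Paarporn, S. P. Brown and W. C. Ratcliff, An oscillating tragedy of the commons in replicator dynamics with game-environment feedback, Proc. Natl. Acad. Sci. USA **113**, E7518 (2016).

[2] Y.-H. Lin and J. S. Weitz, Spatial interactions and oscillatory tragedies of the commons, Phys. Rev. Lett. **122**, 148102 (2019).

[3] A. Antonioni, L. A. Martinez-Vaquero, C. Mathis, L. Peel and M. Stella, Individual perception dynamics in drunk games, arXiv:1807.08635.

[4] Y. Liu, L. Cao and B. Wu, General non-linear imitation leads to limit cycles in eco-evolutionary dynamics, arXiv:2210.10552.

[5] L. Gong, W. Yao, J. Gao and M. Cao, Limit cycles analysis and control of evolutionary game dynamics with environmental feedback, arXiv:2205.10734.

[6] Y.-D. Chen, J.-Y. Guan and Z.-X. Wu, Coevolutionary game dynamics with localized environmental resource feedback, arXiv:2407.18494.

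[7] A. Patra, J. Das Bairagya and S. Chakraborty, Bayesian eco-evolutionary game dynamics, arXiv:2504.02399.

[8] N. Masuda, Oscillatory dynamics in evolutionary games are suppressed by heterogeneous adaptation rates of players, arXiv:0803.1023.

[9] A. Szolnoki and M. Perc, Zealots tame oscillations in the spatial rock-paper-scissors game, arXiv:1607.04269.

[10] D. Zusai, Evolutionary dynamics in heterogeneous populations: a general framework for an arbitrary type distribution, arXiv:1805.04897.

[11] T. G. Kurtz, Solutions of ordinary differential equations as limits of pure jump Markov processes, J. Appl. Probab. **7**, 49 (1970).

[12] M. Benaïm and J. W. Weibull, Deterministic approximation of stochastic evolution in games, Econometrica **71**, 873 (2003).
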